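\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\topt}{\tau_{\rm opt}}

\begin{document}
\title{A Short Proof of the Optimality of\\ Parameterless Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mousavi, Maleki and Baraniuk showed that the thresholds of approximate message passing (AMP) can be optimized one iteration at a time, and proposed to do so by gradient descent on Stein's unbiased risk estimate (SURE). We give a short proof of their guarantees, including the properties of the risk that they cite or assume. One formula, which expresses the risk through the tail function of the data, gives the shape of the risk, a universal step size, and the uniform accuracy of SURE. A pointwise scaling inequality then shows that greedy tuning is optimal. The only fact about AMP that we import is state evolution for deterministic thresholds. The proof needs no smoothing of the denoiser and no prior bound on the optimal threshold. It also covers the algorithm in which the estimated thresholds are fed back into the iteration.
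\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a vector $x_o\in\mathbb{R}^N$ is to be recovered from $y=Ax_o+w\in\mathbb{R}^n$. Let $\eta(u;\tau)=\operatorname{sign}(u)(|u|-\tau)_+$ act on vectors entry by entry. AMP \cite{DMM} starts from $x^0=0$, $z^0=y$ and computes
\begin{equation}\label{eq:amp}
\tilde x^t=x^t+A^*z^t,\qquad x^{t+1}=\eta(\tilde x^t;\tau^t),\qquad
z^{t+1}=y-Ax^{t+1}+\frac{\|x^{t+1}\|_0}{n}\,z^t .
\end{equation}
The best thresholds $\tau^0,\tau^1,\ldots$ depend on the unknown signal. The main result of Mousavi, Maleki and Baraniuk \cite{MMB} is that they can nevertheless be learned in high dimensions. It has two halves.
\begin{itemize}
\item[(i)] In Gaussian denoising, SURE is uniformly close to the risk, and finite-difference descent on SURE follows exact descent to the best threshold \cite[Theorems 3.4, 3.6, 3.7]{MMB}.
\item[(ii)] In AMP, one sequence of thresholds minimizes the asymptotic mean square error (MSE) at all iterations at once, and SURE estimates the risks that define it \cite[Theorems 4.6--4.8]{MMB}.
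\end{itemize}
The purpose of this paper is to prove both halves by a shorter route. They are Theorems \ref{thm:den} and \ref{thm:main} below. No lemma of \cite{MMB} is assumed.

\subsection{Implications for tuning}
The shorter proof uses fewer hypotheses. The analysis in \cite{MMB} requires known bounds on the optimal threshold and on the curvature of the risk. We need neither, because the step size $1/2$ works for every signal and every noise level. Also, the descent guarantee for AMP in \cite{MMB} is conditional on a rate of convergence for SURE. We recover that statement, and we add an unconditional one in which the finite-difference width tends to zero after $N\to\infty$.

\subsection{Related work}
Earlier work bears on three parts of the argument.
\begin{itemize}
\item[(i)] \emph{Accuracy of SURE.} Choosing a threshold by SURE \cite{Stein} is due to Donoho and Johnstone \cite{DJ}. The proof in \cite{MMB} splits SURE into two random processes. It treats one by a grid and an interpolation estimate, and the other at its jump points. We control both through the empirical tail function. Writing the risk and SURE in terms of a distribution function is not new: see Beran \cite[(2.20), (2.22)]{Beran}, who also proves uniform consistency for independent Gaussian data. Our estimate for the tail function is the usual quantile argument behind the Glivenko--Cantelli theorem.

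\item[(ii)] \emph{Shape of the risk.} Quasi-convexity is imported into \cite{MMB} from \cite[Lemma 3.5]{Path}. There the derivative of the risk is divided by the absolute derivative of the risk of the zero signal, and the quotient is shown to increase. We divide by $\tau$ instead, after which one differentiation suffices. The induction that derives greedy optimality from monotonicity in the noise level is from \cite{MMB}; see also \cite{Annals,DAMP}. Monotonicity when the threshold is proportional to the noise level is a known property of state evolution \cite{DMM,BMlasso}. We verify it pointwise, without calculus.

\item[(iii)] \emph{Data-driven thresholds.} The closest result is in the sequel \cite[Theorem 3.9]{Annals} to \cite{MMB}. It convolves $\eta$ with a Gaussian kernel, minimizes the resulting SURE over known compact sets, and proves consistency in probability as the dimension grows and then the bandwidth vanishes. Its authors suggest that the smoothing may be unnecessary. Theorem \ref{thm:main} confirms this. Comparing an adaptive run with a run that uses the limiting parameters is a standard device \cite{KRFU,BMN}. Here the tail function handles both discontinuous quantities in that comparison, namely SURE and the coefficient $\|x^{t+1}\|_0/n$.
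\end{itemize}

\subsection{Notation}
Throughout, $\bE X^2<\infty$, the variable $W\sim N(0,1)$ is independent of $X$, and $\phi$ is the density of $W$. For $\sigma>0$ and $\tau\ge0$ put
\[
R(\sigma,\tau)=\bE\big(\eta(X+\sigma W;\tau)-X\big)^2 .
\]
When $\sigma$ is fixed we write $r(\tau)=R(\sigma,\tau)$. The finite difference of a function $g$ is $\partial_\Delta g(\tau)=(g(\tau+\Delta)-g(\tau))/\Delta$. Numbered results in \cite{MMB,Path,Annals,BM} refer to the arXiv versions. We use the standard forms of the AMP iteration, of its initial variance, and of SURE, correcting misprints in \cite{MMB}.

\section{Our approach}

\subsection{The risk through the tail function}
For a data vector $\tilde x\in\mathbb{R}^N$ and $u\geq 0$, define
\[
S(u)=\bP(|X+\sigma W|>u),\qquad \hat S(u)=\tfrac1N\#\{i:|\tilde x_i|>u\}.
\]
SURE is $\hat r(\tau)=\frac1N\|\eta(\tilde x;\tau)-\tilde x\|_2^2+\sigma^2+2\sigma^2(\hat S(\tau)-1)$. With $Y=X+\sigma W$, squaring $(\eta(Y;\tau)-Y)+\sigma W$ and integrating the cross term by parts gives
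\[
r(\tau)=\bE(\eta(Y;\tau)-Y)^2+\sigma^2+2\sigma^2(S(\tau)-1).
\]
Since $(\eta(v;\tau)-v)^2=\min(v^2,\tau^2)=2\int_0^\tau u\,\mathbb{I}(|v|>u)\,du$, we obtain
\begin{equation}\label{eq:tail}
\begin{aligned}
r(\tau)&=2\int_0^\tau uS(u)\,du+2\sigma^2S(\tau)-\sigma^2,\\
\hat r(\tau)&=2\int_0^\tau u\hat S(u)\,du+2\sigma^2\hat S(\tau)-\sigma^2 .
\end{aligned}
\end{equation}
Differentiating the first line gives the shape of the risk. Subtracting the two lines reduces the accuracy of SURE to that of the monotone function $\hat S$.

\subsection{Tuning scheme}
Fix a step size $\alpha\in(0,1/2]$. For a function $d$ on $[0,\infty)$, which stands in for $r'$, define
\[
\Gamma_0(d)=0,\qquad \Gamma_{s+1}(d)=\big(\Gamma_s(d)-\alpha\,d(\Gamma_s(d))\big)_+ .
\]
Ideal gradient descent is $\gamma_s=\Gamma_s(r')$. The approximate gradient descent of \cite{MMB} is $\Gamma_s(\partial_\Delta\hat r)$. The positive part keeps the threshold admissible, and it is never active for $\gamma_s$.

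\subsection{Roadmap}
Section \ref{sec:den} states the results for denoising and Section \ref{sec:amp} those for AMP. All proofs are in Section \ref{sec:proofs}.

\section{Optimal tuning for denoising}\label{sec:den}

\subsection{The ideal risk}
The first lemma describes the function to be minimized.

\begin{lemma}\label{lem:shape}
The risk is smooth on $[0,\infty)$, with $r'(0)<0$, $r''(0)=2$, and
\[
r'(\tau)\ge-2\sigma,\qquad -2(1+\tau/\sigma)\le r''(\tau)\le2 .
\]
If $\bP(X\ne0)>0$, there is $\topt\in(0,\infty)$ such that $r'<0$ on $[0,\topt)$ and $r'>0$ on $(\topt,\infty)$. Otherwise $r'<0$ everywhere.
\end{lemma}

The proof is in Section \ref{pf:shape}. Every bound $L$ on $|r''|$ is at least $2$, so our step sizes include the choice $1/L$ of \cite{MMB}. The next lemma, proved in Section \ref{pf:gd}, says that descent tolerates small errors in the derivative.

\begin{lemma}\label{lem:gd}
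\begin{itemize}
\item[(a)] Given $s$, put $T=s\sigma+1$, $K=2+T/\sigma$ and $e=\sup_{[0,T]}|d-r'|$. If $K^se\le1$, then $|\Gamma_s(d)-\gamma_s|\le K^se$.
\item[(b)] Let $\bP(X\ne0)>0$. If $d_k\to r'$ uniformly on bounded intervals and $m_k\to\infty$, then $\Gamma_{m_k}(d_k)\to\topt$. In particular $\gamma_s\to\topt$.
\end{itemize}
\end{lemma}

\subsection{Accuracy of SURE and of approximate gradient descent}
Let $\tilde x\sim N(x_o,\sigma^2I)$, and let $X$ be a uniformly chosen entry of $x_o$. Then $r(\tau)=\frac1N\bE\|\eta(\tilde x;\tau)-x_o\|_2^2$ and $S=\bE\hat S$.

\begin{theorem}\label{thm:den}
The variable $D=\sup_u|\hat S(u)-S(u)|$ satisfies $\bP(D\ge a)\le2Ne^{-2Na^2}$ for all $a>0$. For all $\tau\ge0$ and $\Delta>0$,
\begin{equation}\label{eq:acc}
|\hat r(\tau)-r(\tau)|\le(\tau^2+2\sigma^2)D,\qquad
|\partial_\Delta\hat r(\tau)-\partial_\Delta r(\tau)|\le\Big(2\tau+\Delta+\frac{4\sigma^2}{\Delta}\Big)D .
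\end{equation}
If $\Delta_N\to0$ and $\Delta_N\sqrt{N/\log N}\to\infty$, then $\Gamma_s(\partial_{\Delta_N}\hat r)-\gamma_s\to0$ in probability for every $s$, uniformly in $x_o$.
\end{theorem}

The proof is in Section \ref{pf:den}. The last assertion contains \cite[Theorem 3.7]{MMB}.

\medskip\noindent\textbf{Remark:} The explicit bounds of \cite{MMB} follow by substitution. Let $T$ be their upper bound on $\topt$, let $b=N^{-1/2+\epsilon}$ with $0<\epsilon<1/2$, and let $\Delta\le1$. Their Theorems 3.4 and 3.6 bound the two errors in \eqref{eq:acc}, for $\tau<T$, by $(2+4T)b$ and $(8+16T)b/\Delta$. The stated failure probability is
\begin{equation}\label{eq:old}
2Ne^{-2N^{2\epsilon}}+2T^2N^{3/2-\epsilon}e^{-2c^2N^{2\epsilon}/T^2},
\end{equation}
with $c$ unspecified. Theorem \ref{thm:den} gives both bounds with failure probability $2Ne^{-2\kappa^2N^{2\epsilon}}$, on taking
\[
a=\kappa b,\qquad \kappa=\min\Big\{\frac{2+4T}{T^2+2\sigma^2},\ \frac{8+16T}{1+2T+4\sigma^2}\Big\}.
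\]
If $\sigma\le1$, then $\kappa\ge\min(1,4/T)$, so \eqref{eq:old} holds for every $N$ with $c=4$. For arbitrary $\sigma$ it holds with $c=\kappa T$ as soon as $T^2N^{1/2-\epsilon}\ge1$.\footnote{Some proviso is necessary for large $\sigma$; the proof in \cite{MMB} drops a factor $2\sigma^2$. Choose $N$ large and then $T$ small, so that \eqref{eq:old} is below $1/2$ for every $c$. Take $x_o=0$ and let $\sigma\to\infty$. With probability tending to one, $\hat S=1$ on $[0,T]$, and then $\hat r(T/2)-r(T/2)\ge2\sigma^2\bP(|\sigma W|\le T/2)\to\infty$.} On the same event, a minimizer of $\hat r$ over $[0,T]$ has excess risk at most $(4+8T)b$, which is their Corollary 3.5.

\section{Optimal tuning of AMP}\label{sec:amp}

\subsection{State evolution}
Let $n/N\to\delta\in(0,\infty)$, and let $A$ have iid $N(0,1/n)$ entries. The vectors $x_o$ and $w$ are deterministic. Their empirical distributions converge weakly, together with their second moments, to the law of $X$ and to a law with second moment $\sigma_w^2<\infty$, respectively. As in \cite{MMB}, we assume $\bP(X\neq0)>0$. For deterministic thresholds define
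\begin{equation}\label{eq:se}
\sigma_0^2=\sigma_w^2+\bE X^2/\delta,\qquad \sigma_{t+1}^2=\sigma_w^2+R(\sigma_t,\tau^t)/\delta .
\end{equation}
Like \cite{MMB}, we rely on the following theorem of Bayati and Montanari.

\begin{theorem}[{\cite[Theorem 2 and Section 3.3]{BM}}]\label{thm:se}
Let the thresholds be deterministic, and let $\psi:\mathbb{R}^2\to\mathbb{R}$ satisfy $|\psi(u)-\psi(v)|\le C(1+\|u\|_2+\|v\|_2)\|u-v\|_2$. For every $t$, almost surely,
\[
\frac1N\sum_{i=1}^N\psi(\tilde x^t_i,x_{o,i})\to\bE\,\psi(X+\sigma_tW,X),\qquad \frac1n\|z^t\|_2^2\to\sigma_t^2 .
\]
\end{theorem}

In particular, $\frac1N\|x^t-x_o\|_2^2\to\delta(\sigma_t^2-\sigma_w^2)$. Minimizing the asymptotic MSE at iteration $t$ therefore means minimizing $\sigma_t$.

\subsection{The main theorem}
The \emph{greedy} thresholds $\tau^{*,t}$ and their noise levels $\sigma_{*,t}$ are defined by running \eqref{eq:se} with $\tau^{*,t}=\arg\min_\tau R(\sigma_{*,t},\tau)$. Lemma \ref{lem:shape} shows that this minimizer exists and is unique. Let $\hat r^t$ be SURE for the vector $\tilde x^t$, with the variance estimated by $\hat\sigma_t^2=\|z^t\|_2^2/n$.

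\begin{theorem}\label{thm:main}
The following hold for every $t\ge0$.
\begin{itemize}
\item[(a)] All deterministic thresholds satisfy $\sigma_t\ge\sigma_{*,t}$, with equality if and only if $\tau^j=\tau^{*,j}$ for every $j<t$. Moreover $\sigma_{*,t+1}\le\sigma_{*,t}$.

\item[(b)] Let $\tau^0,\ldots,\tau^{t-1}$ be possibly data-dependent and converge almost surely to constants. Compute $\sigma_t$ from these constants, and let $r=R(\sigma_t,\cdot)$. Then, almost surely,
\[
\frac1N\|x^t-x_o\|_2^2\to\delta(\sigma_t^2-\sigma_w^2),\qquad
e_N:=\sup_{\tau\ge0}|\hat r^t(\tau)-r(\tau)|\to0 .
\]
If $\Delta_N\to0$ and $e_N/\Delta_N\to0$ in probability, then $\Gamma_s(\partial_{\Delta_N}\hat r^t)\to\Gamma_s(r')$ in probability for every $s$. The same is true if $\hat r^t$ uses $\sigma_t$ in place of $\hat\sigma_t$.

\item[(c)] Run AMP with $\tau^j=\Gamma_m(\partial_\Delta\hat r^j)$ at every iteration $j$. Then
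\[
\lim_{\substack{\Delta\to0\\ m\to\infty}}\ \lim_{N\to\infty}\tau^t=\tau^{*,t},\qquad
\lim_{\substack{\Delta\to0\\ m\to\infty}}\ \lim_{N\to\infty}\frac1N\|x^t-x_o\|_2^2=\delta(\sigma_{*,t}^2-\sigma_w^2),
\]
where the inner limits exist almost surely and are deterministic. If each $\tau^j$ is instead the smallest minimizer of $\hat r^j$ on $[0,\infty)$, both conclusions hold without the outer limit.
\end{itemize}
\end{theorem}

The proof is in Section \ref{pf:main}. By (a), thresholds that are optimal for one iteration are optimal for all earlier ones, which is \cite[Theorem 4.6]{MMB}. The greedy sequence thus has the fastest convergence and the smallest limiting MSE. Part (b) is a uniform version of their Theorem 4.7. It also contains their Theorem 4.8, which assumes $\bP(e_N>cN^{-\epsilon})\to0$ and takes $\Delta_N=N^{-\epsilon/2}$.

\medskip\noindent\textbf{Remark:} The proof of Theorem 4.6 in \cite{MMB} uses their Lemma 4.4, which asserts that $R(\sigma,\tau)$ increases with $\sigma$ at fixed $\tau$. This can fail: for $X\equiv1$, one has $R(\sigma,1)=1-\sigma\sqrt{2/\pi}+O(\sigma^2)$ as $\sigma\to0$. The proof below scales $\tau$ along with $\sigma$.

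\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:shape}}\label{pf:shape}
Dividing $X$ and $\tau$ by $\sigma$ reduces the lemma to $\sigma=1$. The density of $|X+W|$ is then
\[
f(u)=\bE[\phi(u-X)+\phi(u+X)]=\phi(u)h(u),\qquad h(u)=2\,\bE\big[e^{-X^2/2}\cosh(uX)\big].
\]
The factor $e^{-X^2/2}$ justifies differentiating under the expectation. On $[0,\infty)$ we have $h>0$, $h'\ge h'(0)=0$ and $h''\ge h''(0)$. By \eqref{eq:tail},
\begin{equation}\label{eq:der}
\tfrac12r'=\tau S-\phi h,\qquad \tfrac12r''=S-\phi h' .
\end{equation}
Since $f\le1$ and $0\le\phi h'=f'+\tau f\le1+\tau$, the stated values and bounds follow.

Now let $q=r'/(2\tau)=S-\phi h/\tau$. Then $q(0+)=-\infty$, $q(\infty)=0$, and
\[
q'=\frac{\phi}{\tau^2}\,(h-\tau h'),\qquad (h-\tau h')'=-\tau h'' .
\]
If $\bP(X\ne0)>0$, then $h''(0)>0$, so $h-\tau h'$ decreases strictly from $h(0)>0$ to $-\infty$. Hence $q$ first increases strictly from $-\infty$ and then decreases strictly to $0$. It therefore has exactly one zero, and it is negative before that zero and positive after it. If $X=0$ almost surely, then $h=2$, so $q$ increases strictly to $0$ and is always negative. \qed

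\subsection{Proof of Lemma \ref{lem:gd}}\label{pf:gd}
Let $G(\tau)=\tau-\alpha r'(\tau)$. By Lemma \ref{lem:shape}, $G$ is nondecreasing, $0<G(\tau)\le\tau+\sigma$, and $G'\le K$ on $[0,T]$. Thus $\gamma_{j+1}=G(\gamma_j)$ and $\gamma_j\le j\sigma$.

(a) We use the error recursion of \cite{MMB}. For $j<s$, as long as $|\Gamma_j(d)-\gamma_j|\le1$, both points lie in $[0,T]$, and
\[
|\Gamma_{j+1}(d)-\gamma_{j+1}|\le K|\Gamma_j(d)-\gamma_j|+e .
\]
Since $K\ge2$, induction gives $|\Gamma_j(d)-\gamma_j|\le(K^j-1)e\le1$ for all $j\le s$.

(b) We have $G(\tau)>\tau$ to the left of $\topt$ and $G(\tau)<\tau$ to the right. As $G$ is nondecreasing, $\gamma_s$ increases to the unique fixed point $\topt$. Let $J\subset(0,\infty)$ be any compact interval with $\topt$ in its interior. For the same reasons, $G(J)$ lies in the interior of $J$. Hence, for large $k$, a descent step with $d_k$ maps $J$ into $J$. Fix $s$ with $\gamma_s$ in the interior of $J$. By (a), $\Gamma_s(d_k)\in J$ for large $k$, and all later iterates stay in $J$. \qed

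\subsection{Proof of Theorem \ref{thm:den}}\label{pf:den}
The function $S$ decreases continuously and strictly from $1$ to $0$. Suppose that $\hat S(u)=k/N>S(u)+a$. Then the deterministic point $u_k=S^{-1}(k/N-a)$ lies to the left of $u$, so
\[
\hat S(u_k)\ge k/N=S(u_k)+a .
\]
There are at most $N$ such points. At each of them $\hat S$ is an average of $N$ independent indicators, so Hoeffding's inequality \cite{Hoeffding} bounds the probability of this event by $e^{-2Na^2}$. Likewise, $\hat S(u)=k/N<S(u)-a$ forces $\hat S\le S-a$ at $S^{-1}(k/N+a)$, again one of at most $N$ points. Thus $\bP(D>a)\le2Ne^{-2Na^2}$. By continuity in $a$, the same bound holds for $\bP(D\ge a)$.

Subtracting the two lines of \eqref{eq:tail} gives \eqref{eq:acc}. Finally, $D<\sqrt{\log N/N}$ with probability at least $1-2/N$. On this event, \eqref{eq:acc} and the bound on $r''$ give, for fixed $T$,
\[
\sup_{[0,T]}|\partial_{\Delta_N}\hat r-r'|=O\Big(\Delta_N^{-1}\sqrt{\log N/N}+\Delta_N\Big)\to0,
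\]
with constants depending only on $T$ and $\sigma$. Apply Lemma \ref{lem:gd}(a). \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\noindent\textbf{Step I: Greedy thresholds.}
Fix $\chi\ge0$ and real numbers $x,v$. Since $\eta(u;\tau)$ is the point of $[u-\tau,u+\tau]$ nearest to $0$, the error $\eta(x+\sigma v;\sigma\chi)-x$ is the point of $[\sigma(v-\chi),\sigma(v+\chi)]$ nearest to $-x$. By symmetry take $x\le0$. The absolute error is then
\[
\begin{cases}
\sigma|v+\chi|, & v<-\chi,\\
\max\big\{\sigma(v-\chi)_+,\ \min\{|x|,\sigma(v+\chi)\}\big\}, & v\ge-\chi .
\end{cases}
\]
Both expressions are nondecreasing in $\sigma$, and the first is strictly increasing. Hence $R(\sigma,\sigma\chi)$ is positive and strictly increasing in $\sigma$. Consequently $\sigma_{*,t}\le\sigma_t$ implies
\[
R(\sigma_{*,t},\tau^{*,t})\le R\big(\sigma_{*,t},\,\tau^t\sigma_{*,t}/\sigma_t\big)\le R(\sigma_t,\tau^t).
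\]
Equality holds throughout exactly when $\sigma_t=\sigma_{*,t}$ and, by Lemma \ref{lem:shape}, $\tau^t=\tau^{*,t}$. Induction in \eqref{eq:se} proves the first claim of (a). The same display shows that $\min_\tau R(\sigma,\tau)$ increases with $\sigma$. This minimum is at most $\lim_{\tau\to\infty}R(\sigma,\tau)=\bE X^2$, so $\sigma_{*,1}\le\sigma_{*,0}$, and the second claim follows by induction.

\medskip\noindent\textbf{Step II: SURE along the iteration.}
Limits in this step are almost sure unless stated otherwise. We have $\|A\|_{\rm op}=O(1)$, by the Borel--Cantelli lemma and the standard bound $\bP(\|A\|_{\rm op}>2+\sqrt{N/n})\le e^{-n/2}$ \cite[Theorem II.13]{DS}. Let $\bar x^j,\bar z^j$ be the AMP iterates for the limiting thresholds $\bar\tau^j$. We show by induction that
\begin{equation}\label{eq:close}
\|x^j-\bar x^j\|_2+\|z^j-\bar z^j\|_2=o(\sqrt N),\qquad j\le t .
\end{equation}
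This is trivial for $j=0$. If it holds for $j$, the vectors $\tilde x^j$ of the two runs also differ by $o(\sqrt N)$. By Theorem \ref{thm:se}, in both runs the empirical law of $\tilde x^j$ then converges weakly, with its second moment, to that of $X+\sigma_jW$. Tail functions are monotone and the limiting one, $S_j$, is continuous. So in both runs $\hat S_j\to S_j$ uniformly (P\'olya's theorem).

For $j<t$, the coefficient $\|x^{j+1}\|_0/n=(N/n)\hat S_j(\tau^j)$ therefore has the same limit $S_j(\bar\tau^j)/\delta$ in both runs. Also $|\eta(u;\tau)-\eta(\bar u;\bar\tau)|\le|u-\bar u|+|\tau-\bar\tau|$ and $\|\bar z^j\|_2=O(\sqrt N)$. Substituting these facts in \eqref{eq:amp} gives \eqref{eq:close} for $j+1$.

At $j=t$, \eqref{eq:close} gives the limit of the MSE and $\hat\sigma_t\to\sigma_t$. By \eqref{eq:tail},
\[
e_N\le2\int_0^\infty u\,|\hat S_t(u)-S_t(u)|\,du+2\sigma_t^2\sup_u|\hat S_t(u)-S_t(u)|+|\hat\sigma_t^2-\sigma_t^2| .
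\]
The last two terms tend to zero. Convergence of second moments says that $\int_0^\infty u\hat S_t\to\int_0^\infty uS_t<\infty$, so the first term tends to zero by Scheff\'e's lemma. Finally, $|\partial_{\Delta_N}\hat r^t-r'|\le2e_N/\Delta_N+O(\Delta_N)$ on bounded intervals. Lemma \ref{lem:gd}(a) now gives the convergence in probability claimed in (b).

\medskip\noindent\textbf{Step III: Feeding the thresholds back.}
Fix $\Delta$ and $m$, and suppose that $\tau^0,\ldots,\tau^{t-1}$ converge almost surely to constants. By (b), $\partial_\Delta\hat r^t$ converges uniformly to the continuous function $d=\partial_\Delta R(\sigma_t,\cdot)$. Passing to the limit in each of the $m$ descent steps gives $\tau^t\to\bar\tau^t:=\Gamma_m(d)$. By induction and (b), all the inner limits in (c) exist.

Now let $\Delta\to0$ and $m\to\infty$, and suppose that $\sigma_t\to\sigma_{*,t}$, as is true for $t=0$. The derivative $\partial R/\partial\tau=2\tau S(\tau)+2\sigma^2S'(\tau)$ is jointly continuous in $\sigma>0$ and $\tau\ge0$. So $d$ converges to the derivative of $R(\sigma_{*,t},\cdot)$ uniformly on bounded intervals. Lemma \ref{lem:gd}(b) gives $\bar\tau^t\to\tau^{*,t}$, and \eqref{eq:se} gives $\sigma_{t+1}\to\sigma_{*,t+1}$. This proves the outer limits.

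For exact minimization, note that $\hat r^t$ is right-continuous and is nondecreasing between its finitely many jumps, so a smallest minimizer exists. Suppose that the earlier thresholds converge to the greedy ones. By (b), $\hat r^t\to R(\sigma_{*,t},\cdot)$ uniformly on $[0,\infty)$. The limit decreases strictly up to $\tau^{*,t}$ and increases strictly afterwards, so $\tau^t\to\tau^{*,t}$. Induction and (b) complete the proof. \qed

\section{Conclusions}
Given state evolution, the optimality of SURE-tuned AMP rests on two elementary facts: the tail formula \eqref{eq:tail}, and the growth of the thresholding error when noise and threshold are scaled together. We have not proved a rate of convergence for $e_N$, a question raised in \cite{MMB}. Theorem \ref{thm:main}(c) does not need one, but a quantitative version would indicate how to choose $\Delta$ as a function of $N$ within AMP.

\end{document}
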